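# Tractable Broximal Steps for Global Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ball Proximal Point Method (BPM) can pass over non-optimal local minima because each step minimizes the objective globally over a ball. Its non-convex theory takes that step as an oracle, which in the worst case costs exponentially many evaluations in the dimension $d$. We show that the step can be computed under a smoothness condition alone. Suppose that Gaussian noise of size $\sigma$ per coordinate changes the Hessian by at most $\Lambda\sigma$ in expected operator norm. Then the global minimum over a ball of radius $t$ can be found to accuracy $\varepsilon$ with $\exp(O(1+\Lambda^2t^6/\varepsilon^2))$ black-box queries, independently of $d$, and with arithmetic overhead polynomial in $d$. The exponent is optimal in high dimension. For sums of smooth non-convex losses of linear features, this gives a polynomial-time approximation scheme. For functions whose Hessian is Lipschitz in Frobenius norm, the complexity at fixed accuracy is $\exp(\Theta(\sqrt d))$. BPM thereby becomes a polynomial-time global method on classes of objectives with exponentially many local minima.

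## 1 Introduction

Efficient methods for smooth non-convex problems reach approximate second-order stationary points (Nesterov & Polyak, 2006). This guarantee allows them to stop at a strict local minimum even when a much better point lies close by. Searching the neighborhood exhaustively takes time exponential in the dimension (Nemirovski & Yudin, 1983).

### 1.1 Limitations of Oracle-Based Global Optimization Theory

Let $f:\mathbb R^d\to\mathbb R$ be twice continuously differentiable, with Hessian $H$. When $f$ attains its infimum, we write $f_\star$ for the minimum and $\mathcal X_f$ for the set of minimizers. BPM (Gruntkowska et al., 2025) is the iteration

$$x_{k+1}\in\operatorname{brox}^t_f(x_k):=\operatorname*{arg\,min}_{z\in\mathcal B(x_k,t)}f(z),$$

where $\mathcal B(x,t)$ is the closed Euclidean ball.

Gruntkowska et al. (2026) prove that BPM reaches $\mathcal X_f$ in finitely many steps when $f$ is *broximally aligned* at radius $t$. This means that:

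- **(BA1)** some $x_\star\in\mathcal X_f$ satisfies $\langle x-u,x_\star-u\rangle\le0$ whenever $\operatorname{dist}(x,\mathcal X_f)>t$ and $u\in\operatorname{brox}^t_f(x)$;
- **(BA2)** $\operatorname{brox}^t_f(x)=\{x\}$ only if $x\in\mathcal X_f$.

Their theorem counts broximal steps, and they leave the computation of those steps open. Since each step is itself a $d$-dimensional global optimization problem, one is led to ask:

> *When can a non-convex function be minimized globally over a ball without paying exponentially in the dimension?*

### 1.2 Computing a Broximal Step

We call $u$ an *$\varepsilon$-broximal point* at $x$ if

$$u\in\mathcal B(x,t),\qquad f(u)\le\min_{\mathcal B(x,t)}f+\varepsilon .$$

A *query* at any $y\in\mathbb R^d$ returns $f(y)$, $\nabla f(y)$ and $H(y)$. Running time is measured in real arithmetic, with Gaussian sampling and symmetric eigendecomposition as polynomial-time primitives.

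Throughout, $g\sim\mathcal N(0,I_d)$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $s_k$ is the $k$-th largest singular value (zero for $k>d$). The letters $c,C$ denote positive absolute constants.

## 2 Contributions

▷ **A dimension-free implementation of the broximal oracle.** We introduce the class of functions with *noise-stable Hessian*. On this class we compute broximal points with a number of queries independent of $d$ (Theorem 4.1). Nothing is assumed about the local minima of $f$.

▷ **Matching lower bounds.** The exponent in the query count is optimal. Moreover, every efficient method must query far outside the ball over which it optimizes (Theorem 4.2).

▷ **Subexponential global optimization under a standard assumption.** For Frobenius-Lipschitz Hessians, the complexity at fixed accuracy is $\exp(\Theta(\sqrt d))$ (Theorem 4.3).

▷ **BPM without an oracle.** We obtain an end-to-end global guarantee under a quantitative form of (BA2) (Theorem 4.4).

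Section 3 introduces the assumption, Section 4 states the algorithm and its guarantees, and Section 5 gives examples. Sections 6 and 7 discuss limitations and open questions. The proofs are in the Appendix.

## 3 Broximal Steps Beyond Convexity

For convex objectives, Carmon et al. (2020) implement ball oracles under a multiplicative Hessian stability condition. Richtárik & Li (2026) sharpen the analysis of exact BPM. Abdikarimova et al. (2026) allow inexact steps, leaving the inner solver unspecified.

Without convexity, the classical tractable case is a quadratic (Moré & Sorensen, 1983). If the Hessian is $M$-Lipschitz, minimizing the quadratic Taylor model gives error $O(Mt^3)$; Dvijotham et al. (2018) use such a model for network verification. This error cannot be reduced by spending more time on the model. At a strict local minimum, the model offers no descent at all.

The closest earlier results are approximation schemes based on covering or random guessing. Brandão & Harrow (2015) treat $2\to q$ and related operator norms, Bernasconi et al. (2026) treat fixed-degree polynomials, and Zhang et al. (2015) treat averages of Lipschitz losses. These methods work from an explicit description of the objective. In a black-box setting, Herman et al. (2025) use Hessians to recover an exactly block-separable structure. We assume no such description or structure.

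### 3.1 The Origins

Suppose that the minimizer $u$ over the unit ball is unknown. A random point in the ball is exponentially unlikely to be near $u$. However, the laws of $\sigma g$ and $u+\sigma g$ overlap by $e^{-O(1/\sigma^2)}$ for $\sigma\le1$, in every dimension. So any feature of $u$ that survives Gaussian noise can be guessed at a dimension-free cost. We require the Hessian to be such a feature.

**Assumption 3.1 (Noise-stable Hessian).** For all $x\in\mathbb R^d$ and $\sigma>0$,

$$\mathbb E\,\|H(x+\sigma g)-H(x)\|\le\Lambda\sigma .$$

**Definition 3.2.** The class $\mathcal F^{\rm NS}(\Lambda)$ consists of the $C^2$ functions that satisfy Assumption 3.1.

All quadratics satisfy the assumption with $\Lambda=0$. An $M$-Lipschitz Hessian always gives $\Lambda\le M\sqrt d$, and Section 5 shows that $\Lambda$ is often far smaller.

Several of our tools have known origins. The guessing argument comes from the Gaussian-shift proof of the dual Sudakov inequality, and we combine it with chaining (see Ledoux & Talagrand, 1991). Measuring a function by the entropy of its derivatives follows Chatterjee & Dembo (2016) and Eldan (2018), who do so for gradients. Moving to the sphere along the bottom eigenspace of the Hessian is inspired by Subag (2021).

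## 4 Convergence Theory

Set

$$\kappa:=\max\{1,\ \Lambda t^3/\varepsilon\}.$$

### 4.1 The Algorithm

Increase $\Lambda$ if necessary so that $\kappa=\Lambda t^3/\varepsilon$, and replace $f$ by $h\mapsto f(x+th)/(\Lambda t^3)$. In these *normalized units*, $\Lambda=1$, the ball is $\mathcal B:=\mathcal B(0,1)$, and the target accuracy is $1/\kappa$. Let $J$ be the least integer with $2^J\ge2^{16}\kappa$, and put

$$\eta:=2^{13-J},\qquad N_j:=\lceil e^{3\cdot4^j}\rceil .$$

**Algorithm 1.**

1. **Shift the curvature.** Let $A=H(0)$ have eigenvalues $\mu_1\le\dots\le\mu_d$. Set
$$\lambda:=\max\Big\{0,\ \max_k\big(-\mu_k-\sqrt{2/k}\big)\Big\},\qquad F(h):=f(h)-\tfrac\lambda2(1-\|h\|^2).$$
Split $A+\lambda I=A_+-A_-$ into its positive and negative parts, and define $D(y):=\nabla^2F(y)-A_+$.

2. **Probe.** For $j=1,\dots,J$, query a set $Y_j$ of $N_j$ independent copies of $2^{-j}g$. For each $y\in Y_j$, truncate $D(y)$ to its $4^j$ eigenvalues of largest magnitude, keeping all of them if $4^j\ge d$. Call the resulting set of matrices $\mathcal S_j$, and put $\mathcal S_0=\{0\}$.

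3. **Define cells.** Let $\mathcal P_j$ be the set of orthogonal projectors onto the ranges of $S-S'$, for $S\in\mathcal S_j$ and $S'\in\mathcal S_{j-1}$. For $y\in\mathbb R^d$, define the convex set
$$\mathcal C(y):=\{h\in\mathcal B:\ \|\Pi(h-y)\|\le6\cdot2^{j-J}\ \text{ for all }1\le j\le J,\ \Pi\in\mathcal P_j\}.$$

4. **Solve convex problems.** Run $N_J$ independent trials. In each, draw $y=2^{-J}g$ and search for a point $h_0\in\mathcal C(y)$, abandoning the trial if none is found. Then compute an $\eta$-minimizer $z$ over $\mathcal C(y)$ of
$$m(h):=F(h_0)+\langle\nabla F(h_0),h-h_0\rangle+\tfrac12(h-h_0)^\top A_+(h-h_0).$$
Both searches use the ellipsoid method, with the iteration budget given in Appendix B.

5. **Round.** If $\lambda=0$ or $\|z\|=1$, the trial's candidate is $z$. Otherwise, let $k$ attain the maximum in Step 1, and let $V$ be spanned by the first $k$ eigenvectors of $A$. Draw $\theta$ uniformly from the unit sphere of $V$. The line $z+\mathbb R\theta$ meets the unit sphere twice, and the candidate is the intersection point with smaller $f$.

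6. **Return** the best point among the candidates and the origin.

The analysis has three parts. First, the matrices $D(x)$ are approximately of low rank, and the probes approximate all of them simultaneously. Second, a cell restricts movement in the directions on which these matrices act, so $F$ is nearly a convex quadratic on each cell. Third, rounding turns a small value of $F$ into a small value of $f$.

### 4.2 The Cost of One Step

**Theorem 4.1.** Let $f\in\mathcal F^{\rm NS}(\Lambda)$, $x\in\mathbb R^d$ and $t,\varepsilon>0$. With probability at least $0.98$, Algorithm 1 returns an $\varepsilon$-broximal point at $x$. It makes at most $e^{C\kappa^2}$ queries, in three parallel rounds, and runs in time

$$e^{C\kappa^2}\operatorname{poly}(d)\,\log\Big(2+\frac{t\|\nabla f(x)\|+t^2\|H(x)\|}{\varepsilon}\Big).$$

The query count does not depend on the dimension or on the sizes of the gradient and Hessian. Its exponent cannot be improved beyond a constant factor.

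**Theorem 4.2.** Let $\kappa\ge C$. Suppose a randomized algorithm makes at most $N$ queries and, for every $f\in\mathcal F^{\rm NS}(\Lambda)$, returns an $\varepsilon$-broximal point at $x$ with probability at least $1/2$. Then:

1. $N\ge\exp(c\min\{\kappa^2,d\})$.
2. If all its queries lie in $\mathcal B(x,Rt)$, where $R\ge1$, then $N+1\ge\frac12\exp\big(d/(32R^2)\big)$.

Thus, for $d\ge\kappa^2$, a broximal step has query complexity $\exp(\Theta(\kappa^2))$. By part 2, every inner solver that stays inside the trust region needs $e^{\Omega(d)}$ queries on this class. A dimension-free count requires queries at distance of order $t\sqrt d$, which is where Step 2 places them.

We next consider the condition

$$\|H(x)-H(y)\|_F\le M\|x-y\|\qquad\text{for all }x,y, \tag{1}$$

which is used, for example, in the theory of sampling (Chen et al., 2023).

**Theorem 4.3.** Let $K:=Mt^3/\varepsilon\ge1$. For functions satisfying (1), Theorem 4.1 holds with $e^{C\kappa^2}$ replaced by $\exp(CK^2\sqrt d)$. Conversely, if $C\le K\le\sqrt d$, every randomized algorithm that succeeds with probability at least $1/2$ on this class needs $\exp(cK\sqrt d)$ queries.

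For fixed large $K$, measuring the Lipschitz constant in Frobenius norm instead of operator norm therefore changes the complexity from $e^{\Theta(d)}$ to $e^{\Theta(\sqrt d)}$.

### 4.3 Global Convergence

**Algorithm 2 (Implementable BPM).** Fix $\beta\in(0,1)$. At $x_k$, run Algorithm 1 with accuracy $\varepsilon/2$ independently $\lceil\log((k+2)^2/\beta)\rceil$ times, and let $u$ be the best output. If $f(u)\le f(x_k)-\varepsilon/2$, set $x_{k+1}=u$. Otherwise return $\hat x=x_k$.

Inexact steps call for a quantitative form of (BA2). We say that $f$ has *broximal margin* $\delta>0$ at radius $t$ if

$$f(x)\le f(x_0),\quad\operatorname{dist}(x,\mathcal X_f)>t\qquad\Longrightarrow\qquad\min_{\mathcal B(x,t)}f\le f(x)-\delta .$$

**Theorem 4.4.** Let $f\in\mathcal F^{\rm NS}(\Lambda)$ have a minimizer, and put $n_0:=1+2(f(x_0)-f_\star)/\varepsilon$. Algorithm 2 stops after $O(n_0\log(2n_0/\beta))$ calls to Algorithm 1. With probability at least $1-\beta$:

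1. $f(\hat x)<\min_{\mathcal B(\hat x,t)}f+\varepsilon$.
2. If $f$ has broximal margin $\delta\ge\varepsilon$ at radius $t$, then $\operatorname{dist}(\hat x,\mathcal X_f)\le t$ and $f(\hat x)<f_\star+\varepsilon$.

Part 1 requires no assumption on the landscape. It replaces stationarity by near-optimality over a whole ball of prescribed radius.

## 5 Unpacking Noise Stability

Table 1 summarizes the resulting complexities.

| Function class | Bound on $\Lambda$ | Queries per step |
|---|---|---|
| Hessian $M$-Lipschitz in operator norm | $M\sqrt d$ | $e^{\Theta(d)}$ (classical) |
| Hessian $M$-Lipschitz in Frobenius norm | $4Md^{1/4}$ | $e^{\Theta(\sqrt d)}$ |
| Cubic polynomials satisfying (1) | $M\sqrt{2\log 2d}$ | $d^{O(1)}$ |
| Sums (2) of $n\ge2$ terms, $q=O(\log n)$ | $O(M\sqrt{\log n})$ | $n^{O(1)}$ |
| $\mathcal F^{\rm NS}(M)$ | $M$ | $O(1)$ |

*Table 1: The cost of a broximal step when $Mt^3/\varepsilon$ is a fixed large constant.*

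### 5.1 Sums of Non-Convex Losses

**Proposition 5.1.** Let

$$f(x)=Q(x)+\sum_{i=1}^n\phi_i(W_ix), \tag{2}$$

where $Q$ is any quadratic, the matrices $W_i\in\mathbb R^{q\times d}$ satisfy $\sum_iW_i^\top W_i\preceq I$, and each $\phi_i$ has an $M$-Lipschitz Hessian in operator norm. Then $f\in\mathcal F^{\rm NS}\big(M(\sqrt q+\sqrt{2\log n})\big)$.

This covers smooth non-convex regression and classification losses, as well as pair potentials on bounded-degree graphs. The sum is not divided by $n$, and the algorithm does not need to know the decomposition. After a linear change of variables, the normalization of the $W_i$ holds for balls in any norm $\|h\|_{\mathbf X}=\sqrt{h^\top\mathbf Xh}$ with $\mathbf X\succeq\sum_iW_i^\top W_i$.

### 5.2 Frobenius-Lipschitz Hessians

**Proposition 5.2.** If $f$ satisfies (1), then $f\in\mathcal F^{\rm NS}(4Md^{1/4})$. If $f$ is also a cubic polynomial, then $f\in\mathcal F^{\rm NS}(M\sqrt{2\log2d})$.

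### 5.3 Broximal Alignment

**Proposition 5.3.** Let $f$ be continuous and broximally aligned at radius $t$, and let $\{f\le f(x_0)\}$ be bounded. Then $f$ has a positive broximal margin at radius $2t$.

Theorem 4.4 therefore applies to every such function with a Lipschitz Hessian. Its running time depends on the size of the margin, which alignment alone does not control.

### 5.4 Closure Properties and an Example

Directly from the definition, noise constants are subadditive under sums. They are unchanged by Euclidean isometries and by adding a quadratic. Hence the guarantees survive perturbations that destroy separability.

**Example 5.4.** Let $d\ge2$, let $w_1,\dots,w_d$ be an unknown orthonormal basis, and set

$$f(x)=\sum_{i=1}^d\phi(\langle w_i,x\rangle)+\xi(x),\qquad\phi(s)=s^2+10(1-\cos2\pi s).$$

Here $\xi$ is any $\frac18$-Lipschitz function in $\mathcal F^{\rm NS}(\sqrt{\log d})$. Then $f$ has at least $3^d$ local minimizers, noise constant $O(\sqrt{\log d})$, and broximal margin $5/16$ at radius $2$. For each fixed $\varepsilon\le5/16$, Algorithm 2 finds an $\varepsilon$-global minimizer in time polynomial in $d$ and $\|x_0\|$.

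## 6 Practical Considerations

Algorithm 1 establishes a complexity bound and is not meant to be run as written. Its constants are very large and have not been optimized. The polynomial-time statements hold for fixed $Mt^3/\varepsilon$, and Theorem 4.2 shows that exponential dependence on $\kappa^2$ is unavoidable on $\mathcal F^{\rm NS}(\Lambda)$.

The method also needs access to $f$ well outside the ball. By Theorem 4.2, so does every efficient method for this class.

## 7 Summary and Outlook

For noise-stable Hessians in high dimension, a non-convex broximal step costs $\exp(\Theta(\kappa^2))$ queries. This yields approximation schemes for sums of smooth non-convex losses, a subexponential algorithm for Frobenius-Lipschitz Hessians, and a version of BPM that needs no oracle.

Two questions remain open. Theorem 4.3 determines the dependence on $d$ but leaves a gap between $K$ and $K^2$ in the exponent. Also, our rounding step relies on Euclidean geometry, and we have no analogue for spectral-norm balls.

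## References

- Abdikarimova, A., Mahran, A., Richtárik, P. (2026). Convergence guarantees for the broximal point method under perturbations. arXiv:2611.01933.
- Agranovsky, M., Khavinson, D., Shapiro, H. S. (2010). Malmheden's theorem revisited. *Expo. Math.*
- Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*.
- Ben-Tal, A., Nemirovski, A. (2001). *Lectures on Modern Convex Optimization*. SIAM.
- Bernasconi, M., Castiglioni, M., Celli, A., Farina, G. (2026). A unifying framework for quasi-polynomial optimization of fixed-degree polynomials. arXiv:2607.25693.
- Brandão, F., Harrow, A. (2015). Estimating operator norms using covering nets. arXiv:1509.05065.
- Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y. T., Sidford, A., Tian, K. (2020). Acceleration with a ball optimization oracle. *NeurIPS*.
- Chatterjee, S., Dembo, A. (2016). Nonlinear large deviations. *Adv. Math.*
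- Chen, Y., Gatmiry, K., Jiang, M. (2023). When does Metropolized Hamiltonian Monte Carlo provably outperform Metropolis-adjusted Langevin algorithm? arXiv:2304.04724.
- Dvijotham, K., Stanforth, R., Gowal, S., Mann, T., Kohli, P. (2018). A dual approach to scalable verification of deep networks. arXiv:1803.06567.
- Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *GAFA*.
- Gruntkowska, K., Li, H., Qian, X., Richtárik, P. (2026). Broximal alignment for global non-convex optimization. arXiv:2604.13483.
- Gruntkowska, K., Li, H., Rane, A., Richtárik, P. (2025). The ball-proximal (="broximal") point method. arXiv:2502.02002.
- Herman, D., et al. (2025). Mechanisms for quantum advantage in global optimization of nonconvex functions. arXiv:2510.03385.
- Ledoux, M., Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
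- Moré, J., Sorensen, D. (1983). Computing a trust region step. *SIAM J. Sci. Stat. Comput.*
- Nemirovski, A., Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Nesterov, Y., Polyak, B. (2006). Cubic regularization of Newton method and its global performance. *Math. Program.*
- Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- Richtárik, P., Li, H. (2026). A sharper theory of ball-proximal optimization. arXiv:2609.35147.
- Subag, E. (2021). Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.*
- Tropp, J. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*
- Zhang, Y., Lee, J. D., Wainwright, M., Jordan, M. (2015). Learning halfspaces and neural networks with random initialization. arXiv preprint.

# Appendix

## A Facts and Lemmas

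We use the following standard results.

**Fact 1 (Gaussian concentration).** If $\Phi:\mathbb R^d\to\mathbb R$ is $1$-Lipschitz, then $\mathbb Ee^{s(\Phi(g)-\mathbb E\Phi(g))}\le e^{s^2/2}$ for all $s$. Consequently, $\mathbb P(\Phi(g)>\mathbb E\Phi(g)+s)\le e^{-s^2/2}$ for $s\ge0$. For $n$ such functions, $\mathbb E\max_i\Phi_i(g)\le\max_i\mathbb E\Phi_i(g)+\sqrt{2\log n}$.

**Fact 2 (Maurey–Pisier; Pisier, 1986).** Let $\Phi$ be a smooth Lipschitz map into a finite-dimensional normed space, and let $g'$ be an independent copy of $g$. Then $\mathbb E\|\Phi(g)-\mathbb E\Phi(g)\|\le\frac\pi2\mathbb E\|\partial_{g'}\Phi(g)\|$.

**Fact 3 (Tropp, 2015).** For symmetric $d\times d$ matrices $B_i$, we have $\mathbb E\|\sum_ig_iB_i\|\le\sqrt{2\log2d}\,\|\sum_iB_i^2\|^{1/2}$.

**Fact 4 (Ball, 1997).** If $v$ is uniform on the unit sphere and $\|w\|=1$, then $\mathbb P(\langle v,w\rangle\ge s)\le e^{-ds^2/2}$ for $0\le s<1$.

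**Fact 5 (Ellipsoid method; Ben-Tal & Nemirovski, 2001).** Let a closed convex set $\mathcal C\subseteq\mathcal B$ be given by a separation oracle and contain a ball of radius $r$. Then $O(d^2\log(2/r))$ iterations find a point of $\mathcal C$. If a convex function varies by at most $\Gamma$ on $\mathcal C$, then $O(d^2\log((2+\Gamma/\eta)/r))$ iterations find a feasible $\eta$-minimizer.

For smooth $f$, write $T_x[w]:=\partial_wH(x)$. Symmetry of third derivatives gives

$$T_x[w]\,w'=T_x[w']\,w. \tag{3}$$

**Lemma A.1.** Every $f\in\mathcal F^{\rm NS}(\Lambda)$ satisfies (1) with $M=\sqrt2\,\Lambda$.

*Proof.* Convolution with a smooth, compactly supported probability density preserves Assumption 3.1. The mollified Hessians converge pointwise, so we may assume that $f$ is smooth.

Dividing the assumption by $\sigma$ and applying Fatou's lemma as $\sigma\to0$ gives $\mathbb E\|T_x[g]\|\le\Lambda$. By (3), $\mathbb E\|T_x[w]g\|\le\Lambda$ for every unit vector $w$.

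For any matrix $B$, the norm $\|Bg\|$ has the same law as $\|(s_i(B)|g_i|)_i\|$. Jensen's inequality then gives $\mathbb E\|Bg\|\ge\sqrt{2/\pi}\,\|B\|_F$. Hence $\|T_x[w]\|_F\le\sqrt{\pi/2}\,\Lambda\le\sqrt2\,\Lambda$. Integrating along segments proves (1). ∎

**Lemma A.2.** Let $\|x\|\le1$ and let $E$ be measurable. If $\mathbb P(x+\sigma g\in E)\ge\frac12$, then $\mathbb P(\sigma g\in E)\ge\frac14e^{-1/\sigma^2}$.

*Proof.* The density of $x+\sigma g$ relative to the law of $\sigma g$ has second moment $e^{\|x\|^2/\sigma^2}$. By Cauchy–Schwarz, $\mathbb P(x+\sigma g\in E)^2\le e^{1/\sigma^2}\,\mathbb P(\sigma g\in E)$. ∎

## B Proof of Theorem 4.1

We work in normalized units and put $p_j:=\frac14e^{-4^j}$.

**Lemma B.1 (Spectral decay).** For all $x\in\mathcal B$ and $k\ge1$, we have $s_k(D(x))\le4/\sqrt k$.

*Proof.* Write $D(x)=(H(x)-A)-A_-$. Lemma A.1 gives $\|H(x)-A\|_F\le\sqrt2$, so $s_i(H(x)-A)\le\sqrt{2/i}$. By the choice of $\lambda$,

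$$s_i(A_-)=\max\{0,-\mu_i-\lambda\}\le\sqrt{2/i}\qquad(i\le d).$$

Weyl's inequality yields $s_{2i-1}(D(x))\le2\sqrt{2/i}$. Take $i=\lceil k/2\rceil$. ∎

**Lemma B.2 (Rounding).** For every $z\in\mathcal B$, the candidate $\hat z$ from Step 5 satisfies $\mathbb Ef(\hat z)\le F(z)$.

*Proof.* If $\lambda=0$ or $\|z\|=1$, then $f(z)=F(z)$ and there is nothing to prove. Otherwise $\lambda=-\mu_k-\sqrt{2/k}$. Let $\Pi_V$ be the projector onto $V$. For $x\in\mathcal B$,

$$\operatorname{tr}\big(\Pi_V\nabla^2F(x)\big)\le k\mu_k+k\lambda+\sqrt k\,\|H(x)-A\|_F\le0 .$$

So $F$ is superharmonic on the $k$-dimensional ball $\mathcal B\cap(z+V)$, which contains $z$ in its relative interior. On the boundary of this ball, $F=f$. Therefore

$$\int f\,d\nu\le F(z),$$

where $\nu$ is the harmonic measure of this ball at $z$.

Write the two intersection points as $z+\ell_+\theta$ and $z-\ell_-\theta$, with $\ell_\pm>0$. Select the first with probability $\ell_-/(\ell_++\ell_-)$ and the second otherwise. The selected point has law $\nu$. This is Malmheden's theorem (see Agranovsky et al., 2010), and we include the short verification.

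For $k=1$ the claim is immediate. For $k\ge2$, let the section have center $o$ and radius $\rho$, and let $\omega$ be the area of the unit sphere of $V$. By the symmetry $\theta\mapsto-\theta$, the law of the selected point is the image of

$$\frac{2\ell_-}{\ell_++\ell_-}\,\frac{d\theta}{\omega}$$

under $\theta\mapsto h=z+\ell_+\theta$. Let $\gamma$ be the angle between $\theta$ and the outer normal of the section at $h$. Then

$$d\theta=\ell_+^{1-k}\cos\gamma\,dS(h),\qquad\ell_++\ell_-=2\rho\cos\gamma,\qquad\ell_+\ell_-=\rho^2-\|z-o\|^2 .$$

The density is thus $(\rho^2-\|z-o\|^2)/(\omega\rho\|h-z\|^k)$, which is the Poisson kernel.

Step 5 takes the better endpoint, so it does at least as well as this random selection. ∎

**Lemma B.3 (The probes approximate every Hessian).** With probability at least $0.99$, the following event $\mathcal E$ holds: for every $1\le j\le J$ and every $x\in\mathcal B$, some $y\in Y_j$ satisfies $\|H(y)-H(x)\|\le6\cdot2^{-j}$.

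*Proof.* Fix $j$ and let $\sigma=2^{-j}$. For $x\in\mathcal B$, put $E_x=\{y:\|H(y)-H(x)\|\le2\sigma\}$. Markov's inequality gives $\mathbb P(x+\sigma g\in E_x)\ge\frac12$. By Lemma A.2, $\mathbb P(\sigma g\in E_x)\ge p_j$.

Choose a maximal set $Z\subset\mathcal B$ whose Hessians are pairwise more than $4\sigma$ apart. The sets $E_x$, $x\in Z$, are disjoint, so $|Z|\le1/p_j$. The probability that $Y_j$ misses at least one of them is at most

$$p_j^{-1}e^{-p_jN_j}\le4\exp\big(4^j-\tfrac14e^{2\cdot4^j}\big).$$

These bounds sum to less than $0.01$ over $j\ge1$. If $Y_j$ meets all these sets, maximality of $Z$ gives the claim with distance $4\sigma+2\sigma$. ∎

**Lemma B.4 (Cells are likely enough).** Fix the probes and a point $u\in\mathcal B$. For an independent $y=2^{-J}g$, with probability at least $p_J$,

$$\mathcal B\cap\mathcal B(u,2^{-J})\subseteq\mathcal C(y). \tag{4}$$

*Proof.* Each $\Pi\in\mathcal P_j$ has rank at most $2\cdot4^j$, so $\mathbb E\|\Pi g\|\le\sqrt2\cdot2^j$. By Fact 1,

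$$\mathbb P(\|\Pi g\|>5\cdot2^j)\le e^{-6\cdot4^j}.$$

Also $|\mathcal P_j|\le|\mathcal S_j|\,|\mathcal S_{j-1}|\le e^{4\cdot4^j}$. Define

$$E=\{y:\|\Pi(y-u)\|\le5\cdot2^{j-J}\text{ for all }1\le j\le J,\ \Pi\in\mathcal P_j\}.$$

A union bound gives $\mathbb P(u+2^{-J}g\in E)\ge1-\sum_{j\ge1}e^{-2\cdot4^j}\ge\frac12$. By Lemma A.2, $\mathbb P(y\in E)\ge p_J$. For $y\in E$, the triangle inequality gives (4). ∎

**Lemma B.5 (The convex model is accurate on each cell).** On $\mathcal E$, for every $y$ and all $h_0,h\in\mathcal C(y)$, we have $|F(h)-m(h)|\le\eta$.

*Proof.* Let $r=h-h_0$. Then $\|r\|\le2$, and $\|\Pi r\|\le12\cdot2^{j-J}$ for all $\Pi\in\mathcal P_j$.

Fix $x\in\mathcal B$. Since $D-H$ is constant, for each $j\ge1$ there is $y_j\in Y_j$ with $\|D(y_j)-D(x)\|\le6\cdot2^{-j}$. Let $S_j\in\mathcal S_j$ be the truncation of $D(y_j)$. By Lemma B.1,

$$\|S_j-D(y_j)\|=s_{4^j+1}(D(y_j))\le(4+6)\,2^{-j}.$$

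Hence $\|S_j-D(x)\|\le16\cdot2^{-j}$. This also holds for $j=0$ with $S_0=0$, because $\|D(x)\|\le4$. It follows that $\|S_j-S_{j-1}\|\le48\cdot2^{-j}$.

Let $\Pi_j\in\mathcal P_j$ project onto the range of $S_j-S_{j-1}$. This difference is symmetric, so it equals $\Pi_j(S_j-S_{j-1})\Pi_j$. Telescoping gives

$$
\begin{aligned}
|r^\top D(x)r|&\le\|D(x)-S_J\|\,\|r\|^2+\sum_{j=1}^J\|S_j-S_{j-1}\|\,\|\Pi_jr\|^2\\
&\le64\cdot2^{-J}+48\cdot144\cdot4^{-J}\sum_{j=1}^J2^j\\
&\le13888\cdot2^{-J}\ \le\ 2\eta .
\end{aligned}
$$

Since $\nabla^2F=A_+ + D$, Taylor's formula reads

$$F(h)-m(h)=\int_0^1(1-s)\,r^\top D(h_0+sr)\,r\,ds .$$

The segment from $h_0$ to $h$ lies in $\mathcal B$, so the claim follows. ∎

**Proof of Theorem 4.1.**

*Budget.* In every trial, run the ellipsoid method for the number of iterations that Fact 5 prescribes for inner radius $2^{-J-1}$ and variation

$$\Gamma=2\|\nabla F(h_0)\|+2\|A_+\|.$$

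Let $z$ be the best feasible point found, counting $h_0$. Every candidate then lies in $\mathcal B$.

*Correctness.* Fix probes for which $\mathcal E$ holds, and let $u$ minimize $f$ over $\mathcal B$. Each trial satisfies (4) with probability at least $p_J$. In that case the cell contains $u$. It also contains the ball of radius $2^{-J-1}$ centered at $(1-2^{-J-1})u$, so both searches succeed. By Lemma B.5, and since $F\le f$ on $\mathcal B$,

$$F(z)\le m(z)+\eta\le m(u)+2\eta\le F(u)+3\eta\le f(u)+3\eta .$$

By Lemma B.2, the nonnegative random variable $f(\hat z)-f(u)$ has conditional mean at most $3\eta$. With conditional probability at least $1/2$, it is therefore at most $6\eta\le1/\kappa$.

The probability that all trials fail is at most $e^{-p_JN_J/2}<0.01$. Together with Lemma B.3, this gives success probability at least $0.98$.

*Cost.* The three rounds query the center and the probes, then the points $h_0$, and then the rounded points. The total is at most $1+\sum_jN_j+3N_J$. Since $4^J\le2^{34}\kappa^2$, this is at most $e^{C\kappa^2}$.

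Building the projectors, or separating a point from a cell, takes time $e^{O(4^J)}\operatorname{poly}(d)$. Finally, $\lambda\le\|A\|$ and Lemma A.1 give $\Gamma=O(1+\|\nabla f(0)\|+\|A\|)$, while $\eta\ge1/(16\kappa)$. Returning to the original units gives the stated time. ∎

## C Proofs of Theorems 4.2–4.4

For the lower bounds, rescale so that $x=0$ and $t=1$. We use the classical hidden-well argument.

**Lemma C.1.** Let $f_v$ be a random $C^2$ function with $\min_{\mathcal B}f_v=-2\varepsilon$. Suppose $\mathbb P(y\in\operatorname{supp}f_v)\le\alpha$ for every $y$ that may be queried or lies in $\mathcal B$. Then an algorithm with $N$ queries returns an $\varepsilon$-broximal point with probability at most $(N+1)\alpha$.

*Proof.* Fix the algorithm's randomness and run it on the zero function. We may assume its output lies in $\mathcal B$. If the queries and output of this run all avoid $\operatorname{supp}f_v$, then the run on $f_v$ is identical and returns a point of value $0>-\varepsilon$. A union bound finishes the proof. ∎

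Fix a smooth function $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$.

**Proof of Theorem 4.2.**

*Part 1.* On $\mathbb R^k$, the function $\chi(w)=\max\{0,1-256\|w\|^2\}^3$ has a $C_0$-Lipschitz Hessian in operator norm, with $C_0$ independent of $k$. Take

$$k=\min\{d,\lfloor\kappa^2/(4C_0^2)\rfloor\},$$

which is at least $1$ when $\kappa$ is large.

Choose a maximal subset of the unit ball of $\mathbb R^k$ with pairwise distances greater than $1/8$. By comparing volumes, it has at least $8^k$ points. Draw $v$ uniformly from it and set

$$f_v(y)=-2\varepsilon\,\chi\big((y_1,\dots,y_k)-v\big).$$

The noise constant of $f_v$ is at most $2\varepsilon C_0\sqrt k\le\Lambda$, and the supports are pairwise disjoint. Lemma C.1 gives $N+1\ge8^k/2$, so $N\ge2^k$.

*Part 2.* Draw $v$ uniformly from the unit sphere and set $f_v(y)=-2\varepsilon\psi(\langle v,y\rangle)$. Its noise constant is at most $2\varepsilon\sup|\psi'''|$, which is at most $\Lambda$ when $\kappa$ is large. For $\|y\|\le R$, Fact 4 gives $\mathbb P(\langle v,y\rangle\ge\frac14)\le e^{-d/(32R^2)}$. Apply Lemma C.1. ∎

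**Proof of Theorem 4.3.** The upper bound follows from Theorem 4.1 and Proposition 5.2, which gives $\kappa\le4Kd^{1/4}$.

For the lower bound, draw $v$ uniformly from the unit sphere. For $0<a\le\frac14$, set

$$\varphi(y)=\langle v,y\rangle-a\|y\|^2,\qquad f_v=-2\varepsilon\,\psi\circ\varphi .$$

Then $f_v(v)=-2\varepsilon$. On the support of $f_v$ we have $\varphi\ge\frac14$, and so $\|\nabla\varphi\|^2=1-4a\varphi\le1$.

The derivative of $\nabla^2(\psi\circ\varphi)$ in a unit direction $w$ is

$$\psi'''(\varphi)\langle\nabla\varphi,w\rangle\nabla\varphi\nabla\varphi^\top-2a\psi''(\varphi)\big(w\nabla\varphi^\top+\nabla\varphi\,w^\top+\langle\nabla\varphi,w\rangle I\big).$$

Its Frobenius norm is at most $C_1(1+a\sqrt d)$, for an absolute constant $C_1\ge1$. Choose $a=K/(4C_1\sqrt d)$. For $4C_1\le K\le\sqrt d$, we have $a\le\frac14$, and $f_v$ satisfies (1) with constant $K\varepsilon=M$.

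Every $y$ in the support is nonzero and satisfies

$$\langle v,y\rangle\ge\tfrac14+a\|y\|^2\ge\sqrt a\,\|y\| .$$

By Fact 4, this has probability at most $e^{-ad/2}$ for each fixed $y$, however large $\|y\|$ is. Lemma C.1 gives $N+1\ge\frac12\exp\big(K\sqrt d/(8C_1)\big)$. The claim follows once $C$ is large enough. ∎

**Proof of Theorem 4.4.** Every accepted step decreases $f$ by at least $\varepsilon/2$, so there are at most $n_0$ iterations. This gives the bound on the number of calls.

Conditionally on the past, all runs in iteration $k$ fail with probability at most $\beta/(k+2)^2$. These probabilities sum to less than $\beta$. If no iteration fails, then at termination

$$f(\hat x)<f(u)+\varepsilon/2\le\min_{\mathcal B(\hat x,t)}f+\varepsilon .$$

This proves part 1. Since $f(\hat x)\le f(x_0)$, a margin $\delta\ge\varepsilon$ forces $\operatorname{dist}(\hat x,\mathcal X_f)\le t$. The minimum on the right then equals $f_\star$, which proves part 2. ∎

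## D Proofs for Section 5

**Proof of Proposition 5.1.** We have $H(x+h)-H(x)=\sum_iW_i^\top E_iW_i$, where each $E_i$ is symmetric and $\|E_i\|\le M\|W_ih\|$. Since $\sum_iW_i^\top W_i\preceq I$,

$$\|H(x+h)-H(x)\|\le M\max_i\|W_ih\| .$$

Each map $g\mapsto\|W_ig\|$ is $1$-Lipschitz and has mean at most $\|W_i\|_F\le\sqrt q$. Apply Fact 1. ∎

**Proof of Proposition 5.2.** Mollification preserves (1) and approximates $H$ uniformly, so we may assume that $f$ is smooth. We bound separately the fluctuation of $H(x+\sigma g)$ and the drift of its mean.

*Fluctuation.* Let $e_1,\dots,e_d$ be the standard basis. For a unit vector $w$, identity (3) gives

$$w^\top\Big(\sum_iT_y[e_i]^2\Big)w=\sum_i\|T_y[w]e_i\|^2=\|T_y[w]\|_F^2\le M^2 .$$

By Fact 3, $\mathbb E\|T_y[g]\|\le M\sqrt{2\log2d}$ for every $y$. For a cubic polynomial, $H(x+\sigma g)-H(x)=\sigma T_x[g]$, which proves the second claim. In general, Fact 2 gives

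$$\mathbb E\|H(x+\sigma g)-\mathbb EH(x+\sigma g)\|\le\tfrac\pi2\,\sigma M\sqrt{2\log2d}. \tag{5}$$

*Drift.* The function $f$ and its first three derivatives grow at most polynomially. The heat equation therefore gives

$$b(x):=\mathbb Ef(x+\sigma g)-f(x)=\frac12\int_0^{\sigma^2}\mathbb E\operatorname{tr}H(x+\sqrt s\,g)\,ds .$$

By (1), $\operatorname{tr}H$ is $M\sqrt d$-Lipschitz. Hence $b$ is Lipschitz with constant $L=\sigma^2M\sqrt d/2$. Moreover, its Hessian $\nabla^2b(x)=\mathbb EH(x+\sigma g)-H(x)$ is $2M$-Lipschitz.

For a unit vector $w$ and $\tau>0$, it follows that

$$\big|\langle\nabla b(x+\tau w)-\nabla b(x-\tau w),w\rangle-2\tau\,w^\top\nabla^2b(x)w\big|\le2M\tau^2 .$$

Thus $|w^\top\nabla^2b(x)w|\le L/\tau+M\tau$. Optimizing over $\tau$ yields

$$\|\mathbb EH(x+\sigma g)-H(x)\|\le2\sqrt{LM}=\sqrt2\,\sigma Md^{1/4}. \tag{6}$$

Add (5) and (6), and use $\frac\pi2\sqrt{2\log2d}\le2.3\,d^{1/4}$. ∎

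**Proof of Proposition 5.3.** We use the two-point argument of Gruntkowska et al. (2026). Suppose that some $x\notin\mathcal X_f$ minimizes $f$ over $\mathcal B(x,2t)$. By (BA2), there is $u\ne x$ in $\operatorname{brox}^t_f(x)$, and $f(u)=f(x)$. Since $\mathcal B(u,t)\subseteq\mathcal B(x,2t)$, we also have $x\in\operatorname{brox}^t_f(u)$.

Neither $\mathcal B(x,t)$ nor $\mathcal B(u,t)$ meets $\mathcal X_f$, so (BA1) applies at both points:

$$\langle x-u,x_\star-u\rangle\le0,\qquad\langle u-x,x_\star-x\rangle\le0 .$$

Adding these gives $\|x-u\|^2\le0$, a contradiction.

The continuous function $x\mapsto f(x)-\min_{\mathcal B(x,2t)}f$ is therefore positive outside $\mathcal X_f$. It is bounded below by a positive constant on the compact set $\{x:f(x)\le f(x_0),\ \operatorname{dist}(x,\mathcal X_f)\ge2t\}$. ∎

**Verification of Example 5.4.** The noise bound follows from Proposition 5.1 and subadditivity. Use the coordinates $s_i=\langle w_i,x\rangle$, and write $f_0=f-\xi$.

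*Margin.* Let $\|x\|>1$. There are two cases.

- If some $|s_i|\ge3/4$, replacing $s_i$ by $s_i-\operatorname{sign}(s_i)$ decreases $f_0$ by $2|s_i|-1\ge1/2$.
- Otherwise, collect coordinates until their squares sum to at least $7/16$. This sum is then at most $1$. Setting these coordinates to zero decreases $f_0$ by at least $7/16$, because $\phi(s)\ge s^2$ and $\phi(0)=0$.

Both moves have length at most $1$, so they decrease $f$ by at least $7/16-1/8=5/16$. Since $f$ is coercive, $\mathcal X_f$ is nonempty, and the above shows that it lies in $\mathcal B$. Every point at distance more than $2$ from $\mathcal X_f$ thus has norm greater than $1$. This proves the margin.

*Local minimizers.* The derivative $\phi'$ vanishes at $0$ and at $\pm s_0$, for some $s_0\in(0.95,1)$. Within distance $1/5$ of these three points, $\phi''\ge2$.

Around each of the $3^d$ points of $\{0,\pm s_0\}^d$, consider the ball of radius $1/5$. These balls are disjoint. From the center to the boundary, $f_0$ increases by at least $1/25$, while $\xi$ changes by at most $1/40$. Hence $f$ has a local minimizer in the interior of each ball. ∎
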